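\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\M}{\mathfrak M}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Optimal Predictor Curves in an Additive Functional Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the additive functional model, the response is a noisy integral of an unknown surface along the graph of a predictor curve. Existing theory takes the law of the curves as given. We ask which law is best for recovering the surface. For Sobolev smoothness $m$, the best minimax rate has the form $n^{-2m/(2m+2+\gamma)}$, and we find $\gamma$ for several classes of laws. Without restrictions $\gamma=1$, and smooth curves run at a heavy-tailed random speed attain this value. Among transformed stationary Gaussian processes the best value is $\sqrt2$, attained at Hurst index $1/\sqrt2$. It drops to $4/3$ if the process may be tuned to the sample size, and it equals $\min\{\sqrt2,(2+2\theta)/(2+\theta)\}$ if one process must serve all sample sizes between $N$ and $N^\theta$. For tuned mixtures of $k$ such processes it is $4^k/(4^k-1)$, so no finite mixture is optimal. The lower bounds extend beyond the Gaussian case under a Lipschitz condition on the two-point density. A single estimate, which does not use the law of the curves, attains all of these rates.\\

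\noindent{\it Keywords}: Design of experiments, functional regression, Gaussian process, inverse problem, minimax rate of convergence.
\end{abstract}

\section{Introduction}

Many experiments record one number after a unit has been exposed to a time-varying input, such as a temperature or dose profile. A flexible description of such data is the additive functional model
\begin{equation}\label{equ:model}
Y_i=\eta_{F_0}(X_i)+\epsilon_i,\qquad \eta_F(X)=\int_0^1F\big(t,X(t)\big)\,dt,\qquad i=1,\ldots,n.
\end{equation}
Here the $X_i$ are independent copies of a jointly measurable process $X:[0,1]\to[0,1]$, the surface $F_0:[0,1]^2\to\mathbb R$ is unknown, and the errors are i.i.d.\ $N(0,\sigma^2)$ and independent of the curves. We call the law $P$ of $X$ the \emph{design}.

The model was introduced in \cite{mclean} and \cite{muller}. Wang and Ruppert \cite{wang} expressed the minimax rate of prediction through the eigenvalues of an operator built from a reproducing kernel and the two-point density of $X$, and they left the recovery of $F_0$ itself for later study. Rates in the same framework have since been obtained for functional responses \cite{reimherr} and for exponential families \cite{peng}. In this literature the design is given. The choice of the input curves has been studied for functional linear models, by expanding in a finite basis and optimizing a classical criterion numerically \cite{michaelides,may}. We know of no earlier result on the choice of curves in model (\ref{equ:model}).

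This paper asks which design reveals the surface fastest, and how much is lost by using Gaussian curves. Gaussian inputs are a usual choice in functional data analysis, and their use for probing nonlinear systems goes back to Wiener \cite{wiener}.

Let $m\ge2$ be an integer. Let $\cH=W_2^m([0,1]^2)$ be the Sobolev space with $\|F\|_{\cH}^2=\sum_{a+b\le m}\|\partial_t^a\partial_x^bF\|_{L_2}^2$, and let $\mathcal F$ be its unit ball. The space $\cH$ has a bounded continuous reproducing kernel $K$. Adding to $F_0$ a function of $t$ with integral zero does not change the model, so the surface has to be centered. Fix a closed interval $I\subset[0,1]$ of positive length, write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2([0,1]\times I)$, and put
$$
F^\circ(t,x)=F(t,x)-\frac1{|I|}\int_IF(t,y)\,dy,\qquad
\M_n(P)=\inf_{\tilde F}\sup_{F_0\in\mathcal F}\E\|\tilde F-F_0^\circ\|^2 .
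$$
The infimum is over all estimates, which may depend on $P$. All our rates have the form
$$
r_n(\gamma)=n^{-2m/(2m+2+\gamma)},
$$
and we call $\gamma$ the \emph{exponent}. Direct noisy observation of the surface would give $\gamma=0$.

The answer comes from a conflict between two kinds of surfaces. To detect a surface that oscillates at frequency $R$ in $t$ and varies slowly in $x$, a curve must \emph{move} within time $1/R$. To detect a surface that oscillates at frequency $R$ in both variables, a curve must \emph{stay} in a strip of width $1/R$. If the increments over a lag $h$ all have size about $h^{\alpha/2}$, the first task inflates the variance by $R^\alpha$ and the second by $R^{2/\alpha}$. The two balance at $\alpha=\sqrt2$. We prove that no stationary Gaussian design does better, however irregular its correlation function. We then determine how far the exponent falls when the sample size is known in advance, and when the two tasks are shared among several populations of curves.

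Section 2 gives the lower bounds. Section 3 constructs an estimate and designs that attain them. Section 4 looks at the optimal designs more closely, and Section 5 discusses the scope of the results. All proofs are in Section 6.

\section{Minimax Lower Bounds}

Throughout, $c$ and $C$ are positive constants whose values may change. They may depend on $m,\sigma,I$ and on the fixed quantities $G,B,J,L,k,\alpha,\theta$ introduced below. They depend neither on the sample size nor, otherwise, on the design. We write $a\asymp b$ for $cb\le a\le Cb$.

The \emph{variogram} of a design is
$$
v(h)=\sup_{0\le t\le1-h}\E\{X(t+h)-X(t)\}^2,\qquad 0<h\le1 .
$$
By Minkowski's inequality,
\begin{equation}\label{equ:sub}
v(\ell h)\le\ell^2v(h)\qquad\text{for positive integers $\ell\le1/h$}.
\end{equation}

\begin{theorem}\label{thm:all}
For $n\ge C$, every design satisfies $\M_n(P)\ge c\,r_n(1)$. This bound remains valid if each curve is chosen after the previous responses have been seen. If $v(h)\le Lh^\alpha$ for all $h$, where $0<\alpha<2$, then also $\M_n(P)\ge c\,r_n(\alpha)$.
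\end{theorem}

The rate $r_n(1)$ is familiar from planar tomography, where the integrals are taken along straight lines \cite{korostelev}. The theorem says that no other family of graphs is more informative. It is a statistical relative of the fact that a graph has Fourier dimension at most one \cite{fraser}.

To bring Gaussian curves into $[0,1]$ we transform them, as in \cite{mclean,wang}. Fix a nondecreasing Lipschitz function $G:\mathbb R\to[0,1]$ whose restriction to some compact interval $I_0$ is a $C^\infty$ diffeomorphism onto $I$. If $I\subset(0,1)$, the normal and logistic distribution functions qualify. If $I=[0,1]$, one can take $G(z)=\min\{1,\max(0,z)\}$. A \emph{Gaussian design} is the law of $X=G(Z)$, where $Z$ is a stationary Gaussian process with mean zero, variance one and a continuous correlation function $\varrho$. Let $\mathcal G$ be the class of these designs.

Our lower bounds use only one property of $\mathcal G$. Fix $B>0$ and a closed interval $J\subset I$ of positive length. Call a design \emph{single-scale}, and write $P\in\mathcal S$, if the following holds whenever $s\ne t$ and $v(|t-s|)>0$. The law of $(X(s),X(t))$, restricted to $J\times J$, has a density $g$ with
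\begin{equation}\label{equ:single}
\big|g\big((s,x);(t,y)\big)-g\big((s,x);(t,y')\big)\big|\le\frac{B\,|y-y'|}{v(|t-s|)},\qquad x,y,y'\in J .
\end{equation}
A smooth density of width $v^{1/2}$ has slope of order $1/v$. Thus (\ref{equ:single}) says that an increment does not concentrate at any scale below its root mean square.

\begin{proposition}\label{prop:gauss}
If $J$ lies in the interior of $I$ and $G(0)\notin J$, then $\mathcal G\subset\mathcal S$ for some $B$ depending only on $G$ and $J$.
\end{proposition}

For real $\theta\ge1$ and integer $k\ge1$, define
$$
\gamma(\theta)=\min\Big\{\sqrt2,\ \frac{2+2\theta}{2+\theta}\Big\},\qquad\qquad\gamma_k=\frac{4^k}{4^k-1}.
$$
Note that $\gamma(1)=\gamma_1=4/3$, and that $\gamma(\theta)=\sqrt2$ exactly when $\theta\ge\sqrt2$.

\begin{theorem}\label{thm:range}
Let $\theta\ge1$. For every integer $N\ge C$ and every $P\in\mathcal S$,
$$
\max_{N\le n\le N^\theta}\ \frac{\M_n(P)}{r_n(\gamma(\theta))}\ge c .
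$$
In particular, $\M_n(P)\ge c\,r_n(4/3)$ for all $n\ge C$, and $\limsup_{n\to\infty}\M_n(P)/r_n(\sqrt2)\ge c$.
\end{theorem}

\begin{theorem}\label{thm:mix}
If $P$ is a mixture of $k$ designs from $\mathcal S$, with arbitrary weights, then $\M_n(P)\ge c\,r_n(\gamma_k)$ for $n\ge C$.
\end{theorem}

Neither theorem assumes that the variogram is monotone or behaves like a power. Since the constants are uniform, both apply to designs that change with the sample size.

The functional linear model behaves differently. Suppose its slope function has smoothness $m$, and the covariance has eigenvalues of order $j^{-1-\alpha}$ and is suitably aligned with the smoothness class. Then the slope is estimated at the rate $r_n(\alpha)$ \cite{hall,yuan}. That rate is governed by the covariance, and it always improves as the curves become rougher. Both features fail in model (\ref{equ:model}).

\section{A Post-Smoothed Regularized Estimate}

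We now construct an estimate and designs that match the three theorems above.

\subsection{Computation}

The first step is the regularized estimate of \cite{wang}, with the full Sobolev norm as penalty and with the very small tuning parameter $\lambda=1/n$. That is, $\widehat F_n$ minimizes
$$
\sum_{i=1}^n\{Y_i-\eta_F(X_i)\}^2+\|F\|_{\cH}^2 .
$$
Let $K_i=\int_0^1K(\cdot\,;(s,X_i(s)))\,ds$ and $\Sigma_{ij}=\langle K_i,K_j\rangle_{\cH}$. Since $\eta_F(X_i)=\langle F,K_i\rangle_{\cH}$, the minimizer is $\widehat F_n=\sum_i\hat c_iK_i$ with $\hat c=(\Sigma+\Id)^{-1}Y$.

The second step replaces $\widehat F_n$ by a piecewise polynomial. Let $p_0,\ldots,p_{m-1}$ be the orthonormal Legendre polynomials on $[0,1]$, and fix $e_0,\ldots,e_{m-1}\in C_c^\infty(0,1)$ with $\int e_ap_b=1\{a=b\}$. For an integer $R\ge1$, cut $[0,1]\times I$ into $R\times R$ congruent cells. Move the products $p_a\otimes p_b$ and $e_a\otimes e_b$ to each cell by an affine change of each variable, rescaled to preserve $L_2$ norms. This gives an orthonormal system $\{\varphi_j\}$ and a smooth dual system $\{\varphi_j^*\}$, $1\le j\le m^2R^2$. Put
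$$
\Pi_RF=\sum_j\langle F,\varphi_j^*\rangle\varphi_j,\qquad A_RF=(\Pi_RF)^\circ .
$$
Regard $A_R$ as a finite-rank operator from $\cH$ to $L_2([0,1]\times I)$, and let
$$
\Delta_R=\mathrm{tr}(A_RA_R^*)-\sum_{i,j=1}^n\big[(\Sigma+\Id)^{-1}\big]_{ij}\langle A_RK_i,A_RK_j\rangle .
$$
Let $\widehat R$ be the smallest minimizer of $R^{-2m}+\Delta_R$ over $1\le R\le n$. Our estimate and its maximal risk are
$$
\widetilde F_n=A_{\widehat R}\widehat F_n,\qquad\mathfrak R_n(P)=\sup_{F_0\in\mathcal F}\E\|\widetilde F_n-F_0^\circ\|^2 .
$$
The estimate does not use $P$, $G$ or $\sigma$.

\subsection{Rate of convergence}

We need two families of designs. For $0<\alpha<2$ and $0\le\delta\le1$, let $P_{\alpha,\delta}\in\mathcal G$ have the correlation function
\begin{equation}\label{equ:corr}
\varrho_{\alpha,\delta}(h)=\exp\Big\{-\int_0^\infty(1-e^{-h^2y})\,\Lambda(dy)\Big\},\qquad
\Lambda(dy)=\frac{dy}{y^{1+\alpha/2}(1+\delta^2y)} .
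\end{equation}
This is a valid correlation function, because it equals $\E\exp(-h^2T_1)$ for the driftless subordinator $(T_q)_{q\ge0}$ with L\'evy measure $\Lambda$. For $\delta=0$ it is the powered exponential $\exp(-c_\alpha|h|^\alpha)$, with Hurst index $\alpha/2$. A positive $\delta$ smooths the curves below the time scale $\delta$.

The second family consists of smooth curves with random speeds. For $\alpha\ne1$, let $Q_\alpha$ be the law of
\begin{equation}\label{equ:speed}
X(t)=G\big\{Z_0(T_1^{1/2}\,t)\big\}.
\end{equation}
Here $Z_0$ is a standardized stationary Gaussian process with correlation $e^{-h^2}$, and $T_1$ is an independent positive stable variable, obtained above with $\delta=0$. In the borderline case $\alpha=1$ we also randomize the size of the fluctuations. Draw integers $0\le l\le j$ with probability proportional to $2^{-j+l/2}$, and then draw a curve from the Gaussian design with correlation
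\begin{equation}\label{equ:border}
\exp\big[-4^{-l}\{1-\exp(-4^{j+l}h^2)\}\big].
\end{equation}
Call the resulting law $Q_1$.

\begin{theorem}\label{thm:upper}
The designs $P_{\alpha,\delta}$ and $Q_\alpha$ satisfy $v(h)\le Ch^\alpha$, and the following bounds hold.
\begin{enumerate}
\item[(a)] If $\sqrt2\le\alpha<2$, then $\mathfrak R_n(P_{\alpha,0})\le Cr_n(\alpha)$ for all $n$.
\item[(b)] If $\gamma(\theta)\le\alpha<2$ and $\delta=N^{-\theta/(2m+2+\alpha)}$, then $\mathfrak R_n(P_{\alpha,\delta})\le Cr_n(\alpha)$ for $N\le n\le N^\theta$.
\item[(c)] If $\alpha_i=\gamma_k(2-4^{1-i})$ and $\delta=1/\lfloor n^{1/(2m+2+\gamma_k)}\rfloor$, then
$\mathfrak R_n\big(k^{-1}\sum_{i=1}^kP_{\alpha_i,\delta}\big)\le Cr_n(\gamma_k)$.
\item[(d)] If $0<\alpha<2$, then $\mathfrak R_n(Q_\alpha)\le Cr_n(\max\{1,\alpha\})$ for all $n$.
\end{enumerate}
\end{theorem}

The theorem uses only the mean and variance of the errors. It does not need the fourth-moment condition on $\eta_F(X)$ that is assumed in \cite{wang,reimherr}.

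\subsection{Optimal choice of the design}

Let $\mathcal G_k$ be the class of mixtures of $k$ Gaussian designs. Combining Section 2 with Theorem \ref{thm:upper} gives the answer to our question.

\begin{corollary}\label{cor:main}
For large $n$ and $N$,
$$
\inf_P\M_n(P)\asymp r_n(1),\qquad
\inf_{P\in\mathcal G_k}\M_n(P)\asymp r_n(\gamma_k),\qquad
\inf_{P\in\mathcal G}\ \max_{N\le n\le N^\theta}\frac{\M_n(P)}{r_n(\gamma(\theta))}\asymp1 .
$$
The smallest $\gamma$ for which some fixed design has $\M_n(P)=O(r_n(\gamma))$ is $1$. The smallest $\gamma$ for which some fixed Gaussian design has this property is $\sqrt2$.
\end{corollary}

An apparatus may limit how quickly the input can change. Suppose that we require $v(h)\le Lh^\alpha$, with $0<\alpha<2$ and $L$ large enough. By the same theorems, the best exponent becomes $\max\{1,\alpha\}$ among all designs. Among Gaussian designs it becomes $\max\{\gamma(\theta),\alpha\}$ on the range $N\le n\le N^\theta$, and $\max\{\sqrt2,\alpha\}$ for a fixed design. Thus mean-square H\"older continuity of order $1/2$ costs nothing, and a fixed Gaussian design can be optimal under the constraint if and only if $\alpha\ge\sqrt2$.

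\section{Examples}

Table \ref{tab1} lists the optimal rates for $m=2$, the order of the thin-plate splines used in \cite{wang}.

\begin{table}[ht]
\begin{center}
\caption{Best attainable mean integrated squared error for $m=2$.}\label{tab1}
\vspace{1em}
\begin{tabular}{l|ccc}
\hline\hline
Class of designs & Exponent & Rate & An optimal design\\ \hline
Gaussian, fixed & $\sqrt2$ & $n^{-4/(6+\sqrt2)}$ & $P_{\sqrt2,0}$\\
Gaussian, $n$ known & $4/3$ & $n^{-6/11}$ & $P_{4/3,\delta}$\\
Two Gaussian populations, $n$ known & $16/15$ & $n^{-30/53}$ & $(P_{16/15,\delta}+P_{28/15,\delta})/2$\\
Unrestricted & $1$ & $n^{-4/7}$ & $Q_\alpha$, $\alpha\le1$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

The first two rows show the value of knowing $n$. If the surface is to be resolved at scale $1/R$, roughness at shorter time scales only blurs the picture in the $x$ direction. The tuned design removes it by taking $\delta\asymp1/R$. A fixed design must keep this roughness, because it will be needed at larger sample sizes.

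The last row shows that marginal laws and correlations do not determine the quality of a design. For $\alpha\ne1$, the processes underlying $P_{\alpha,0}$ and $Q_\alpha$ are both stationary, with standard normal marginals and with the same correlation $\exp(-c_\alpha|h|^\alpha)$. Yet for $\alpha<1$ the design $Q_\alpha$ is rate-optimal among all designs, while $P_{\alpha,0}$ cannot have an exponent below $\sqrt2$. Under $P_{\alpha,0}$ every curve is rough. Under $Q_\alpha$ most curves are slow and resolve the $x$ direction, while a few are very fast and resolve the $t$ direction.

\section{Discussion}

The results favor variation between curves over roughness within curves. One Gaussian population misses the optimal exponent by at least $1/3$. Each further population divides the gap by about four, and a heavy-tailed distribution of speeds closes it. Theorem \ref{thm:upper} also gives explicit designs under which the centered surface is estimated consistently, a matter raised at the end of \cite{wang}.

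We have determined rates and not constants. The exponents in Table \ref{tab1} are close, so constants may decide the comparison at moderate sample sizes. We have also assumed that the curves are known exactly, which is natural when the experimenter generates them.

Two design problems remain open. For a mixture of $k\ge2$ Gaussian designs that may not depend on $n$, our results only place the best exponent in $[\gamma_k,\sqrt2]$. Also, a nonstationary Gaussian process whose increments vary greatly in size along the time axis need not satisfy (\ref{equ:single}), and Theorems \ref{thm:range} and \ref{thm:mix} then say nothing about it.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:gauss}}

The set $J_0=G^{-1}(J)$ is a compact subinterval of $I_0$ that does not contain $0$. Write $\varrho=\varrho(t-s)$. Since $G$ is Lipschitz, $v(|t-s|)\le C(1-\varrho)$, so we may assume $\varrho<1$. If $\varrho=-1$, then $(Z(s),Z(t))$ puts no mass on $J_0^2$, and we take $g=0$. Otherwise the pair has density
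$$
p(z,w)=\phi(z)\,\varsigma^{-1}\phi\{(w-\varrho z)/\varsigma\},\qquad\varsigma^2=1-\varrho^2,
$$
where $\phi$ is the standard normal density. If $\varrho\ge0$, then $p+|\partial_wp|\le C\varsigma^{-2}\le C/(1-\varrho)$. If $\varrho<0$, then $|w-\varrho z|\ge\min_{J_0}|w|>0$ on $J_0^2$, and so $p+|\partial_wp|\le C$ there. In both cases $p+|\partial_wp|\le C/v(|t-s|)$ on $J_0^2$. The smooth change of variables $x=G(z)$, $y=G(w)$ gives (\ref{equ:single}). \qed

\subsection{Proofs of Theorems \ref{thm:all}, \ref{thm:range} and \ref{thm:mix}}

All three theorems follow from one lemma. Its test surfaces have frequency $R$ in $t$ and $\xi$ in $x$. They are differenced in $t$ once for each component of the mixture, at a lag suited to that component.

\begin{lemma}\label{lem:low}
Let $P$ be a mixture of designs $P_1,\ldots,P_k$ with variograms $v_1,\ldots,v_k$. Let $R\ge4^k$, $1\le\xi\le R$ and $a>0$ be real numbers, and put $E_i=[4^{i-1}/R,\ 2\cdot4^{i-1}/R]$. Suppose that for each $i$ at least one of the following holds:
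\begin{enumerate}
\item[(i)] $a\ge1$;
\item[(ii)] $\xi^2v_i(h_i)\le a$ for some $h_i\in E_i$;
\item[(iii)] $P_i\in\mathcal S$, and for some positive Borel function $\underline v\le v_i$ on $(0,1/R]$,
$$
R\int_0^{1/R}\min\Big\{1,\frac1{\xi^2\underline v(h)}\Big\}\,dh\le a .
$$
\end{enumerate}
Then $\M_n(P)\ge c\min\{R^{-2m},\ \xi R^2/(na)\}$.
\end{lemma}

\begin{proof}
Take $h_i$ from (ii) when (ii) holds, and let $h_i\in E_i$ be arbitrary otherwise. Fix $u\in C_c^\infty(0,1)$ with $\int u=0$ and $\int u^2=1$. Cut $J$ into $\lceil\xi\rceil$ equal intervals, and let $u_l$ be $u$ moved affinely to the $l$th interval, with unchanged height. For $\nu\in\{0,1\}^k$ put $h_\nu=\sum_i\nu_ih_i$ and $|\nu|=\sum_i\nu_i$. For $0\le j<\lfloor R/4^k\rfloor$ put $t_j=4^kj/R$ and
$$
\psi_{jl}(t,x)=\Gamma\,u_l(x)\sum_\nu(-1)^{|\nu|}u\{R(t-t_j-h_\nu)\},\qquad\Gamma^2=\frac{R\lceil\xi\rceil}{2^k|J|}.
$$
We have $h_i\ge R^{-1}+h_1+\cdots+h_{i-1}$ and $R^{-1}+h_1+\cdots+h_k\le4^k/R$. Hence the $2^k$ bumps in the sum have disjoint supports inside $[t_j,t_j+4^k/R]$. It follows that the $\psi_{jl}$ have disjoint supports and satisfy
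$$
\|\psi_{jl}\|=1,\qquad\psi_{jl}^\circ=\psi_{jl},\qquad\|\psi_{jl}\|_{\cH}\le CR^m .
$$
Their number is $D\asymp\xi R$.

Put $U_l(s)=\int u\{R(t-s)\}u_l(X(t))\,dt$, so that $\eta_{\psi_{jl}}(X)=\Gamma\sum_\nu(-1)^{|\nu|}U_l(t_j+h_\nu)$. We claim that under each $P_i$,
\begin{equation}\label{equ:claim}
\sum_l\E\Big\{\sum_\nu(-1)^{|\nu|}U_l(t_j+h_\nu)\Big\}^2\le CaR^{-2}.
\end{equation}

In case (i), the $u_l$ have disjoint supports, so $\sum_l|U_l(s)|\le C/R$. This gives (\ref{equ:claim}) for every single curve, without the expectation.

In case (ii), pair the terms whose indices $\nu$ differ only in coordinate $i$. At most two terms of $\sum_l\{u_l(x)-u_l(y)\}^2$ are nonzero, so this sum is at most $C\xi^2(x-y)^2$. By the Cauchy--Schwarz inequality, each pair satisfies
$$
\sum_l\E\{U_l(s)-U_l(s+h_i)\}^2\le\frac1R\int_s^{s+1/R}\sum_l\E\{u_l(X(t))-u_l(X(t+h_i))\}^2dt\le\frac{C\xi^2v_i(h_i)}{R^2}.
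$$

In case (iii), consider $\sum_l|\E\,u_l(X(t))u_l(X(t'))|$ for $0<|t-t'|\le1/R$. It is at most $\|u\|_\infty^2$. Moreover, since $\int u_l=0$, we may subtract from $g((t,x);(t',y))$ its value at a fixed point $y$ of the $l$th interval. By (\ref{equ:single}), each term is then at most $C\xi^{-3}/v_i(|t-t'|)$. Therefore
$$
\sum_l\E\,U_l(s)^2\le\frac CR\int_0^{1/R}\min\Big\{1,\frac1{\xi^2\underline v(h)}\Big\}dh\le CaR^{-2}.
$$
This proves (\ref{equ:claim}) in all cases. Multiplying by $\Gamma^2$, summing over $j$ and averaging over the mixture, we get
\begin{equation}\label{equ:info}
D^{-1}\sum_{j,l}\E\,\eta_{\psi_{jl}}(X)^2\le Ca/R .
\end{equation}

We finish with Assouad's argument \cite[Section 2.7]{tsybakov}. For $\omega\in\{0,1\}^D$ let
$$
F_\omega=\kappa\sum_{j,l}\omega_{jl}\psi_{jl},\qquad\kappa^2=c_0\min\{R^{-2m}/D,\ R/(na)\}.
$$
Changing the coordinate $\omega_{jl}$ changes the law of the data by the Kullback--Leibler divergence $n\kappa^2\E\,\eta_{\psi_{jl}}(X)^2/(2\sigma^2)$. If $c_0$ is small, then every $F_\omega$ lies in $\mathcal F$, and by (\ref{equ:info}) the average of these divergences over $\omega,j,l$ is at most $1/2$. By the inequalities of Pinsker and Jensen, the average $\bar d$ of the corresponding total variation distances is at most $1/2$.

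Given an estimate $\tilde F$, guess $\omega_{jl}$ by the point of $\{0,1\}$ nearest to $\langle\tilde F,\psi_{jl}\rangle/\kappa$. Each wrong guess contributes at least $\kappa^2/4$ to $\|\tilde F-F_\omega\|^2$, and the average probability of a wrong guess is at least $(1-\bar d)/2$. Hence $\M_n(P)\ge D\kappa^2/16$.
\end{proof}

\noindent{\it Proof of Theorem \ref{thm:all}}. Apply case (i) of Lemma \ref{lem:low} with $k=1$, $a=1$ and $\xi=R=n^{1/(2m+3)}$. For sequentially chosen curves, the chain rule gives the divergence $\kappa^2\sum_i\E_\omega\eta_{\psi_{jl}}(X_i)^2/(2\sigma^2)$. In case (i) the bound (\ref{equ:info}) holds curve by curve, so the rest of the argument is unchanged. For the last assertion, apply case (ii) with $R=n^{1/(2m+2+\alpha)}$, $\xi=1$, $h_1=1/R$ and $a=LR^{-\alpha}$. \qed\\

\noindent{\it Proof of Theorem \ref{thm:range}}. Raising $\theta$ beyond $\sqrt2$ enlarges the range of $n$ and leaves $\gamma(\theta)$ unchanged. So assume $\theta\le\sqrt2$, and put
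$$
\gamma=\frac{2+2\theta}{2+\theta},\qquad d=2m+2+\gamma,\qquad R=N^{1/d}.
$$
Then $\gamma\ge4/3$ and
\begin{equation}\label{equ:alg}
1+\theta(1-\gamma/2)=\gamma,\qquad\theta(\gamma-1)=\frac{\theta^2}{2+\theta}\le\frac2{2+\theta}=2-\gamma .
\end{equation}

Suppose first that $v(h)\le h^\gamma$ for some $h\in[R^{-\theta},2/R]$. Let $n=\max\{N,\lfloor h^{-d}\rfloor\}$, so that $N\le n\le N^\theta$ and $n\asymp h^{-d}$. Apply case (ii) of Lemma \ref{lem:low} with $1/h$ in place of $R$, and with $k=1$, $\xi=1$, $a=h^\gamma$. It gives
$$
\M_n(P)\ge c\min\{h^{2m},h^{-2-\gamma}/n\}\ge c\,r_n(\gamma).
$$

Otherwise $v(h)>h^\gamma$ throughout $[R^{-\theta},2/R]$. Every $h<R^{-\theta}$ has an integer multiple in $[R^{-\theta},2R^{-\theta}]$, so (\ref{equ:sub}) gives $v(h)\ge R^{\theta(2-\gamma)}h^2/4$ for such $h$. Let $\underline v$ be the minorant formed by these two bounds. By (\ref{equ:alg}),
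\begin{align*}
\int_0^{1/R}\min\Big\{1,\frac1{R^2\underline v(h)}\Big\}dh
&\le\int_0^\infty\min\Big\{1,\frac{4R^{-2\gamma}}{h^2}\Big\}dh+R^{-2}\int_{R^{-\theta}}^\infty h^{-\gamma}dh\\
&\le4R^{-\gamma}+3R^{-2+\theta(\gamma-1)}\le7R^{-\gamma}.
\end{align*}
Case (iii) with $\xi=R$ and $a=7R^{1-\gamma}$ now gives $\M_N(P)\ge c\min\{R^{-2m},R^{2+\gamma}/N\}=c\,r_N(\gamma)$. \qed\\

\noindent{\it Proof of Theorem \ref{thm:mix}}. Put $\gamma=\gamma_k$, $R=n^{1/(2m+2+\gamma)}$ and $\mu_i=\inf_{E_i}v_i$. Every $h\le1/R$ has an integer multiple in $E_i$, so $v_i(h)\ge16^{-k}\mu_i(Rh)^2$ by (\ref{equ:sub}). When $\mu_i>0$, this minorant makes the left side of (iii) at most $C/(\xi\mu_i^{1/2})$. Define
\begin{equation}\label{equ:xi}
\xi_j=R^{\gamma(1-4^{-j})},\qquad\lambda_j=R^{-\gamma}/\xi_j,\qquad-1\le j\le k .
\end{equation}
Then $\xi_0=1$, $\xi_k=R$ and $\lambda_{j-1}=R^{2\gamma}\xi_j^{-4}$.

The $k+1$ intervals $[\lambda_j,\lambda_{j-1})$, $0\le j\le k$, are disjoint. Hence one of them contains none of $\mu_1,\ldots,\mu_k$. Take $\xi=\xi_j$ for that $j$. If $\mu_i<\lambda_j$, then (ii) holds with $a=\xi R^{-\gamma}$. If $\mu_i\ge\lambda_{j-1}$, then (iii) holds with $a=C/(\xi\lambda_{j-1}^{1/2})=C\xi R^{-\gamma}$. Lemma \ref{lem:low} gives $\M_n(P)\ge c\min\{R^{-2m},R^{2+\gamma}/n\}=c\,r_n(\gamma)$. \qed

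\subsection{Proof of Theorem \ref{thm:upper}}

The first lemma reduces the risk to a population quantity. It rests on the minimax property of regularized estimates of linear functionals \cite{li}. Comparing optimal weights with weights built from a Riesz representer is a known device \cite{hirshberg}, and \cite{mourtada} gives related bounds for ridge regression.

\begin{lemma}\label{lem:risk}
Let $1\le R\le n$. Suppose that $A_RF=\sum_j\ell_j(F)\varphi_j^\circ$, where the linear functionals $\ell_j$ satisfy $\ell_j(F)^2\le V_j\,\E\,\eta_F(X)^2$ for all $F\in\cH$. Then $\mathfrak R_n(P)\le C(R^{-2m}+n^{-1}\sum_jV_j)$.
\end{lemma}

\begin{proof}
Define $S:\cH\to\mathbb R^n$ by $(SF)_i=\langle F,K_i\rangle_{\cH}$, so that $SS^*=\Sigma$. For a linear map $W:\mathbb R^n\to L_2([0,1]\times I)$, let
$$
\mathcal L(W)=\|A_R-WS\|_{\rm HS}^2+\|W\|_{\rm HS}^2,
$$
where HS denotes the Hilbert--Schmidt norm. Completing the square shows that $\mathcal L$ is minimized at $W_0=A_RS^*(\Sigma+\Id)^{-1}$, with minimum $\Delta_R$. Since $A_R\widehat F_n=W_0Y$, for $F_0\in\mathcal F$ we have
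$$
\E\big(\|A_R\widehat F_n-A_RF_0\|^2\mid X_1,\ldots,X_n\big)=\|(W_0S-A_R)F_0\|^2+\sigma^2\|W_0\|_{\rm HS}^2\le C\Delta_R .
$$
On each cell, $\Pi_R$ reproduces polynomials of degree less than $m$ and is bounded in $L_2$ uniformly in $R$. The Bramble--Hilbert lemma gives $\|\Pi_RF_0-F_0\|\le CR^{-m}$. Centering is an orthogonal projection, so $\|A_RF_0-F_0^\circ\|\le CR^{-m}$ as well. These bounds hold for every resolution, and $\widehat R$ depends only on the curves. Hence
$$
\mathfrak R_n(P)\le C\,\E(\widehat R^{-2m}+\Delta_{\widehat R})\le C(R^{-2m}+\E\Delta_R).
$$

Apply the Riesz theorem in the $L_2(P)$-closure of $\{\eta_F:F\in\cH\}$. It gives $\Psi_j$ with $\E\Psi_j(X)^2\le V_j$ and
$$
\ell_j(F)=\E\{\Psi_j(X)\eta_F(X)\}=\big\langle F,\E\{\Psi_j(X_1)K_1\}\big\rangle_{\cH}.
$$
Take $Wy=n^{-1}\sum_{i,j}y_i\Psi_j(X_i)\varphi_j^\circ$. The map $b\mapsto\sum_jb_j\varphi_j^\circ$ is a contraction, so
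$$
\Delta_R\le\mathcal L(W)\le\sum_j\Big\|\frac1n\sum_i\Psi_j(X_i)K_i-\E\{\Psi_j(X_1)K_1\}\Big\|_{\cH}^2+\frac1{n^2}\sum_{i,j}\Psi_j(X_i)^2 .
$$
As $\|K_i\|_{\cH}\le C$, the expectation of the right side is at most $Cn^{-1}\sum_jV_j$.
\end{proof}

Every design in Theorem \ref{thm:upper} is a mixture of Gaussian designs, so it is described by a random correlation function $\varrho$. We will see that in each case there are random variables $T_q\ge0$ with
\begin{equation}\label{equ:T}
\E\,\varrho(h)^q=\E\exp(-h^2T_q),\qquad q=1,2,\ldots
\end{equation}
The function in (\ref{equ:T}) is the Fourier transform of an atom $\mathbb P(T_q=0)$ at the origin plus the density
$$
s_q(\tau)=\E\big[(4\pi T_q)^{-1/2}\exp\{-\tau^2/(4T_q)\};\ T_q>0\big].
$$
This density is even and nonincreasing in $|\tau|$.

\begin{lemma}\label{lem:hermite}
Let $P$ be a mixture of Gaussian designs satisfying (\ref{equ:T}), and let $1\le R\le n$ be an integer. Suppose that $1/s_q(\tau)\le w_q(\tau/R)^5$ for all $\tau\ge R$ and $q\ge1$. Then for every fixed $M$,
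$$
\mathfrak R_n(P)\le C_M\Big(R^{-2m}+\frac Vn\Big),\qquad V=R\sum_{q\ge1}q^{-1/2}(1+q/R^2)^{-M}w_q .
$$
\end{lemma}

\begin{proof}
Let $H_q$ be the Hermite polynomials, orthonormal with respect to $\phi$. For $F\in\cH$ put
$$
f_q(t)=\int F(t,G(z))H_q(z)\phi(z)\,dz,\qquad0\le t\le1,
$$
and $f_q=0$ elsewhere. Then $\sum_qf_q(t)^2\le\|F\|_\infty^2$. Given $\varrho$, Mehler's formula says that $H_q(Z(s))H_{q'}(Z(t))$ has mean $1\{q=q'\}\varrho(t-s)^q$. Writing $\hat f(\tau)=\int e^{i\tau t}f(t)\,dt$ and dropping nonnegative terms, we obtain
\begin{equation}\label{equ:mehler}
\E\,\eta_F(X)^2=\sum_{q\ge0}\iint f_q(s)f_q(t)\,\E\varrho(t-s)^q\,ds\,dt\ge\sum_{q\ge1}\int|\hat f_q(\tau)|^2s_q(\tau)\,d\tau .
\end{equation}

The operator $\Pi_R$ maps functions of $t$ alone to functions of $t$ alone, and centering removes these. Hence $A_RF=\sum_j\ell_j(F)\varphi_j^\circ$ with $\ell_j(F)=\langle F-f_0,\varphi_j^*\rangle$. Fix $j$ and write $\varphi_j^*(t,x)=e(t)\tilde e(x)$. Let $\beta(z)=\tilde e(G(z))G'(z)$ on $I_0$ and $\beta=0$ elsewhere, and put $\beta_q=\int\beta H_q\,dz$. Substituting $x=G(z)$ and using Parseval's identity in $L_2(\phi)$ gives
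$$
\ell_j(F)=\sum_{q\ge1}\beta_q\int e(t)f_q(t)\,dt .
$$
By Plancherel's theorem, the Cauchy--Schwarz inequality and (\ref{equ:mehler}), Lemma \ref{lem:risk} applies with
$$
V_j=\sum_{q\ge1}\beta_q^2\int\frac{|\hat e(\tau)|^2}{s_q(\tau)}\,d\tau .
$$

The function $e$ is a smooth bump of width $1/R$ and height of order $R^{1/2}$, so $|\hat e(\tau)|^2\le CR^{-1}(1+|\tau|/R)^{-7}$. By monotonicity, $1/s_q(\tau)\le w_q(1+|\tau|/R)^5$ for all $\tau$. The integral is therefore at most $Cw_q$.

The function $\beta$ is smooth, is supported in a subinterval of $I_0$ of length at most $C/R$, and satisfies $|\beta^{(i)}|\le C_iR^{i+1/2}$ for all $i\ge0$. We use the classical bound $\sup_{z\in I_0}|H_q(z)|\le Cq^{-1/4}$ for $q\ge1$, which holds on every compact interval \cite[Section 8.22]{szego}. Since $H_q''-zH_q'=-qH_q$, integration by parts gives $-q\beta_q=\int\{\beta''+(z\beta)'\}H_q\,dz$. Repeating this $i$ times shows that $|\beta_q|\le C_iR^{-1/2}q^{-1/4}(R^2/q)^i$ for all $i\ge0$. Hence
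$$
\beta_q^2\le C_MR^{-1}q^{-1/2}(1+q/R^2)^{-M}.
$$
Summing over the $m^2R^2$ values of $j$ gives $\sum_jV_j\le C_MV$.
\end{proof}

For $P_{\alpha,\delta}$, relation (\ref{equ:T}) holds with $T_q$ the value at time $q$ of the subordinator in (\ref{equ:corr}). Put
$$
b_q=\min\{q^{1/\alpha},\ q^{1/2}\delta^{\alpha/2-1}\},
$$
where the second entry is infinite if $\delta=0$.

\begin{lemma}\label{lem:sub}
For the design $P_{\alpha,\delta}$, uniformly in $0\le\delta\le1$, $q\ge1$ and $\tau>0$,
\begin{equation}\label{equ:sq}
1/s_q(\tau)\le C(1+\tau^\alpha/q)(\tau+b_q)(1+\delta\tau)^2 .
\end{equation}
If $\delta R\le1$, the hypothesis of Lemma \ref{lem:hermite} holds with $w_q=C(R^{1+\alpha}/q+b_q)$.
\end{lemma}

\begin{proof}
The Laplace exponent $\chi(\lambda)=\int(1-e^{-\lambda y})\Lambda(dy)$ satisfies
\begin{equation}\label{equ:chi}
\chi(\lambda)\le C\min\{\lambda^{\alpha/2},\ \lambda\delta^{\alpha-2}\}.
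\end{equation}
The first bound follows by dropping the factor $(1+\delta^2y)^{-1}$, and the second from $\int y\,\Lambda(dy)=C\delta^{\alpha-2}$. Since $\mathbb P(T_q>y)\le2\E(1-e^{-T_q/y})\le2q\chi(1/y)$, there is a constant $C_1$ with $\mathbb P(T_q\le C_1b_q^2)\ge1/2$.

Let $\mathcal N$ be the number of jumps up to time $q$ with size in $[\tau^2,2\tau^2]$, and let $T'\le T_q$ be the sum of the other jumps. These two variables are independent, and $\mathcal N$ is Poisson with mean
$$
\mu\asymp q\tau^{-\alpha}(1+\delta\tau)^{-2}.
$$
We have $\tau^2\mu\le Cq\delta^{\alpha-2}$, and also $\tau^2\mu\le Cq\tau^{2-\alpha}\le C\max\{\tau^2,q^{2/\alpha}\}$. Thus $\tau^2\mu\le C(\tau^2+b_q^2)$. Since $\E(\mathcal N\mid\mathcal N\ge1)\le1+\mu$, Markov's inequality shows that the event
$$
\{1\le\mathcal N\le2+2\mu,\ \ T'\le C_1b_q^2\}
$$
has probability at least $(1-e^{-\mu})/4$. On this event $\tau^2\le T_q\le C(\tau+b_q)^2$. Hence $s_q(\tau)\ge c\min\{1,\mu\}/(\tau+b_q)$, which gives (\ref{equ:sq}).

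If $\delta R\le1$ and $\tau\ge R$, the right side of (\ref{equ:sq}) is at most $C(\tau/R)^5(1+R^\alpha/q)(R+b_q)$. For $q\le R^\alpha$ we have $b_q\le R$, so the product of the last two factors is at most $4R^{1+\alpha}/q$. For $q>R^\alpha$ we have $b_q\ge R$, so it is at most $4b_q$.
\end{proof}

\noindent{\it Proof of Theorem \ref{thm:upper}}. Since $G$ is Lipschitz, $v(h)\le C\{1-\E\varrho(h)\}$. For $P_{\alpha,\delta}$, and for $Q_\alpha$ with $\alpha\ne1$, this is at most $Ch^\alpha$ by (\ref{equ:chi}). For $Q_1$ it is at most
$$
C\sum_{l\ge0}2^{l/2}\sum_{j\ge l}2^{-j}\min\{4^{-l},4^jh^2\}\le C\sum_{l\ge0}2^{l/2}\,2^{-l}h\le Ch .
$$

In each of the four parts, let $\gamma$ be the asserted exponent and take $R=\lfloor n^{1/(2m+2+\gamma)}\rfloor$. By Lemma \ref{lem:hermite}, it suffices to show that $V\le CR^{2+\gamma}$. We take $M$ large and use the bound $\sum_qq^s(1+q/R^2)^{-M}\le CR^{2s+2}$, valid for fixed $s$ with $-1<s<M-1$.

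\emph{Parts (a) and (b).} In part (b) we have $R\le1/\delta\le(2R)^\theta$, and in part (a) $\delta=0$. So Lemma \ref{lem:sub} applies in both parts and gives
$$
V\le CR^2\big[R^\alpha+\min\{R^{2/\alpha},\ R\,\delta^{\alpha/2-1}\}\big].
$$
If $\alpha\ge\sqrt2$, then $R^{2/\alpha}\le R^\alpha$. If $\gamma(\theta)\le\alpha<\sqrt2$, then $\alpha\ge(2+2\theta)/(2+\theta)$, and so $R\,\delta^{\alpha/2-1}\le CR^{1+\theta(1-\alpha/2)}\le CR^\alpha$.

\emph{Part (c).} Here $1<\alpha_1<\cdots<\alpha_k<2$ and $\delta=1/R$. The mixture satisfies (\ref{equ:T}), and its $s_q$ is the average of those of its components. By Lemma \ref{lem:sub} we may take
$$
w_q=C\min_i\big\{R^{1+\alpha_i}/q+q^{1/2}R^{1-\alpha_i/2}\big\}.
$$
Define $\xi_i$ by (\ref{equ:xi}) with the present $R$. Use component $i$ for $\xi_{i-1}^2\le q<\xi_i^2$, and component $k$ also for $q\ge\xi_k^2=R^2$. Then
$$
V\le C\sum_{i=1}^k\big(R^{2+\alpha_i}/\xi_{i-1}+R^{2-\alpha_i/2}\xi_i^2\big).
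$$
Every term equals $R^{2+\gamma}$, because $\alpha_i-\gamma(1-4^{1-i})=\gamma$ and $2\gamma(1-4^{-i})-\alpha_i/2=\gamma$.

\emph{Part (d), $\alpha\ne1$.} For the design (\ref{equ:speed}), relation (\ref{equ:T}) holds with $qT_1$ in place of $T_q$. Hence $s_q(\tau)=q^{-1/2}s_1(q^{-1/2}\tau)$. The density $s_1$ is the same as for $P_{\alpha,0}$, so $1/s_1(\tau)\le C(1+\tau)^{1+\alpha}$ by (\ref{equ:sq}). We may therefore take $w_q=Cq^{1/2}(1+q^{-1/2}R)^{1+\alpha}$, which gives
$$
V\le C\Big(R^3+R^{2+\alpha}\sum_{q\le R^2}q^{-(1+\alpha)/2}\Big)\le CR^{2+\max\{1,\alpha\}} .
$$

\emph{Part (d), $\alpha=1$.} For the design (\ref{equ:border}), relation (\ref{equ:T}) holds with $T_q=4^{j+l}\mathcal N$, where given $(j,l)$ the variable $\mathcal N$ is Poisson with mean $\mu=q4^{-l}$. Fix $q$ and $\tau>0$, and put $\zeta=1+q^{-1/2}\tau$. Let $j\ge0$ be the smallest integer with $4^jq\ge\tau^2$, and let $l=\min\{j,\lfloor\log_4q\rfloor\}$. Then
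$$
2^j\asymp\zeta,\qquad2^l\asymp\min\{\zeta,q^{1/2}\},\qquad\mu\ge1 .
$$
A Poisson variable with mean $\mu\ge1$ lies in $[\mu/2,2\mu]$ with probability bounded away from zero. So with probability at least $c\,2^{-j+l/2}$, this pair $(j,l)$ is drawn and $4^jq/2\le T_q\le2\cdot4^jq$. It follows that
$$
1/s_q(\tau)\le C\,2^{j-l/2}\,2^jq^{1/2}\le Cq^{1/2}\big(\zeta^{3/2}+q^{-1/4}\zeta^2\big).
$$
Taking for $w_q$ the value of the right side at $\tau=R$, we obtain
$$
V\le CR\Big(R^2+R^{3/2}\sum_{q\le R^2}q^{-3/4}+R^2\sum_{q\ge1}q^{-5/4}\Big)\le CR^3 .
$$
This proves the last part of the theorem. \qed

\end{document}
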